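# The Golden Ratio Beyond Euclidean Geometry: Optimal Mixing for Minimum-$\ell_q$-Norm Interpolation

Claude

*Autonomous unpublished manuscript*

## Abstract

A model that is repeatedly retrained on its own outputs can be protected from collapse by mixing in fresh real labels. For the min-$\ell_2$-norm interpolator in overparametrized linear regression, Garg, Bhattacharya and Sur computed the long-run risk of this scheme. They showed that the best weight on real labels is $\varphi^{-1}$, the reciprocal of the golden ratio, and they asked what happens in other geometries. We extend their risk formula to the min-$\ell_q$-norm interpolator for every $1\le q<\infty$, with correlated non-Gaussian features and only four moments. We then determine for which exponents the golden ratio rule survives. If $1\le q\le2$ and the features are independent, with arbitrary variances, then $\varphi^{-1}$ is the unique optimal weight for every signal, noise level and aspect ratio. Neither condition can be dropped. For every $q>2$ with independent features, and for every $q<2$ with correlated features, there are instances in which $\varphi^{-1}$ is a strict local maximum of the risk and the best weights are arbitrarily close to zero.

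## 1 Introduction

Training data increasingly contain the outputs of earlier models. Repeating this loop can cause *model collapse*, in which each generation predicts worse than the last (Shumailov et al., 2024; Dohmatob et al., 2024). Alemohammad et al. (2024) found empirically that a supply of fresh real data stabilizes the loop. This raises the question of how the two kinds of data should be weighted.

He et al. (2025) gave an answer for several low-dimensional models. When the two samples have equal size, the real one should receive weight $\varphi^{-1}\approx0.618$, where $\varphi=(1+\sqrt5)/2$. Garg et al. (2025, Theorem 3.1) reached the same conclusion under overparametrization, for the min-$\ell_2$-norm interpolator and any well-conditioned covariance. Later high-dimensional analyses of self-training and self-distillation also concern ridge and ridgeless regression (Wu et al., 2026; Dang et al., 2026).

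These overparametrized estimators are linear in the labels, which makes the optimal weight easy to find. For the interpolator, mixing changes only the variance of the label noise, and the risk is an increasing affine function of that variance. Algorithms such as mirror descent, however, select interpolators that minimize other norms (Gunasekar et al., 2018), and these are nonlinear. Garg et al. name them as their first open direction.

The risk of a single such fit is known for Gaussian designs. Li and Wei (2021) treat $\ell_1$ with isotropic features, Kur et al. (2026) treat $\ell_q$ with isotropic features, and Varma and Hassibi (2025) treat separable penalties with diagonal covariance. The risk is given implicitly by two nonlinear equations. To our knowledge it was not known whether it increases with the noise level. We show that it need not, and we identify the exponents for which it does. Our contributions are as follows.

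(i) **The generalization error for every exponent.** We determine the risk of the retrained min-$\ell_q$-norm interpolator for all $1\le q<\infty$ and any number of generations (Theorem 3.1). Our assumptions are weaker than those of Garg et al., and $q=2$ recovers their formula.

(ii) **Optimality of the golden ratio for $1\le q\le2$.** For independent features we prove an explicit positive lower bound on the derivative of the risk in the noise variance. It follows that $\varphi^{-1}$ is the unique optimal weight (Theorem 3.2). This is the main result. It includes basis pursuit and assumes no structure on the signal.

(iii) **Sharpness.** We give counterexamples for every $q\ne2$ (Theorem 3.3). Thus the rule holds for all covariances exactly when $q=2$, and for all diagonal covariances exactly when $q\le2$.

**Paper Structure.** Section 2 describes the model, Section 3 states the results, and Section 4 lists open questions. Appendices A, B and C prove the three theorems.

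## 2 Problem Setup

Fix $q\in[1,\infty)$, a design $X\in\mathbb R^{n\times p}$ and a signal $\beta\in\mathbb R^p$. The min-$\ell_q$-norm interpolator of a label vector $y$ is
$$\mathcal A_q(y)=\arg\min\{\|b\|_q: Xb=y\}.$$
For $q=1$, ties are broken by the smallest Euclidean norm. We set $\mathcal A_q=0$ if $X$ has rank less than $n$, an event whose probability tends to zero.

> **Algorithm 1** (Iterative interpolation with real and synthetic labels)
>
> **Input:** weights $w_1,w_2,\ldots\in[0,1]$.
>
> **Initialize:** $\hat\beta_0=\mathcal A_q(X\beta+\varepsilon_0)$.
>
> **For** $t\ge1$: draw $y_t=X\beta+\varepsilon_t$ and $\tilde y_t=X\hat\beta_{t-1}+\tilde\varepsilon_t$, and set
> $$\hat\beta_t=\mathcal A_q\big(w_ty_t+(1-w_t)\tilde y_t\big).$$

Equivalently, $\hat\beta_t$ has the least $\ell_q$ norm among the minimizers of $w_t\|y_t-Xb\|^2+(1-w_t)\|\tilde y_t-Xb\|^2$. For $q=2$ this is the procedure of Garg et al. Unmarked norms are Euclidean or operator norms.

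**Assumption 2.1.** We have $p/n\to\gamma\in(1,\infty)$, and the following hold for some constant $M$.

(i) $X=Z\Sigma^{1/2}$, where the entries of $Z$ are independent with mean $0$, variance $1$ and fourth moment at most $M$. Both $\Sigma$ and $\beta$ are deterministic, with $M^{-1}I\preceq\Sigma\preceq MI$ and $\|\beta\|\le M$.

(ii) The arrays $(\varepsilon_{t,i})$ and $(\tilde\varepsilon_{t,i})$ are each i.i.d., and are independent of each other and of $X$. Their entries have mean $0$, variance $\sigma^2>0$ and fourth moment at most $M$.

No empirical distribution associated with $\Sigma$ or $\beta$ is required to converge.

### 2.1 Risk

As in Garg et al., the risk is conditional on the design:
$$R(\hat\beta;\beta)=\mathbb E\big[\|\hat\beta-\beta\|_\Sigma^2\mid X\big],\qquad \|b\|_\Sigma^2=b^\top\Sigma b.$$
For a constant weight $w_t\equiv w$, the long-run risk is $R_\infty(w)=\lim_{t\to\infty}R(\hat\beta_t;\beta)$.

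## 3 Main Results

The risk is described by a Gaussian denoising problem. For $g\sim N(0,I_p)$ and $s,\theta>0$, put
$$F(h)=\tfrac1q\|\beta+\Sigma^{-1/2}h\|_q^q,\qquad h_{s,\theta}=\operatorname{prox}_{\theta F}(sg)=\arg\min_h\Big\{\tfrac12\|h-sg\|^2+\theta F(h)\Big\}.$$
Given a noise variance $\nu>0$, consider the equations
$$\mathbb E\,g^\top h_{s,\theta}=ns,\qquad \mathbb E\|h_{s,\theta}\|^2+\nu=ns^2. \tag{3.1}$$
For large $n$ they have a unique solution (Lemma A.2), and we define
$$r_n(\nu)=ns^2-\nu.$$
For diagonal $\Sigma$, (3.1) is a finite-$n$ form of the system of Varma and Hassibi (2025). Working with $n$-dependent equations for correlated designs follows Celentano et al. (2023).

The weights enter through the variance factors found by He et al. and Garg et al.:
$$c_0=1,\qquad c_t=w_t^2+(1-w_t)^2(1+c_{t-1}).$$
If $w_t\equiv w\in(0,1]$, then $c_t$ converges to
$$c(w)=\frac{w^2+(1-w)^2}{w(2-w)}=\frac1\varphi+\frac{(\varphi w-1)^2}{w(2-w)}. \tag{3.2}$$

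### 3.1 Min-$\ell_q$-norm interpolator

**Theorem 3.1 (Interpolator Risk).** *Let $1\le q<\infty$ and let Assumption 2.1 hold. For every $w\in(0,1]$ the limit $R_\infty(w)$ exists, and*
$$R_\infty(w)-r_n\big(\sigma^2c(w)\big)\to0\quad\text{in probability.}$$
*More generally, $R(\hat\beta_t;\beta)-r_n(\sigma^2c_t)\to0$ in probability for any deterministic weights and horizons $t=t(n)$ along which $c_t$ is bounded.*

Lemma A.2 gives $r_n(\nu)\le C(\nu+\|\beta\|^2)$. Hence any fixed positive weight on real labels prevents collapse, for every $q$.

For $q=2$, the first equation in (3.1) reads $\operatorname{Tr}\Sigma(\Sigma+\theta I)^{-1}=n$. With $d_2=\operatorname{Tr}\Sigma^2(\Sigma+\theta I)^{-2}$, the second gives
$$r_n(\nu)=\frac{d_2}{n-d_2}\,\nu+\frac{n\theta^2}{n-d_2}\,\beta^\top\Sigma(\Sigma+\theta I)^{-2}\beta. \tag{3.3}$$
Under the spectral assumptions of Garg et al., the two terms converge to their variance and bias. They state almost sure convergence in this case, whereas our statements are in probability.

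### 3.2 Optimal mixing for $1\le q\le2$

**Theorem 3.2 (Golden Ratio Optimality).** *Let $1\le q\le2$, let Assumption 2.1 hold, and let $\Sigma$ be diagonal. For all large $n$ and all $\nu>0$,*
$$r_n'(\nu)\ \ge\ \frac14\Big(\frac np\Big)^3\frac{\nu}{\nu+r_n(\nu)}. \tag{3.4}$$
*Consequently there is $a_0>0$, depending only on $\gamma$, $M$ and $\sigma$, such that for every $w\in(0,1]$,*
$$R_\infty(w)-R_\infty(\varphi^{-1})\ \ge\ a_0\,\frac{(\varphi w-1)^2}{w(2-w)}-o_P(1).$$
*In particular, $w^\star=\varphi^{-1}$ is the unique asymptotically optimal weight.*

The difficulty is that label noise changes the implicit regularization $\theta$ as well as the effective noise $s$. The risk of an individual coordinate can fall as $\nu$ grows. The proof uses the second equation in (3.1) to show that such gains never outweigh the losses.

**Dynamic mixing.** The minimum of $w^2+(1-w)^2(1+c)$ is $(1+c)/(2+c)$. It is attained at $w=(1+c)/(2+c)$ and increases with $c$. So $c_t$ is minimized over all schedules by the schedule of Garg et al.,
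$$w_t^\star=\frac{1+w_{t-1}^\star}{2+w_{t-1}^\star},\qquad w_0^\star=1.$$
In the setting of Theorem 3.2, this schedule is therefore asymptotically optimal among deterministic schedules at every fixed horizon. Likewise, a constant weight improves on using real labels alone exactly when $1/3<w<1$.

### 3.3 Larger exponents and correlated features

**Theorem 3.3 (Failure of the Golden Ratio).** *Let $q\in[1,\infty)$ with $q\ne2$. There are $\gamma>1$, $\nu_0>0$ and a sequence $(\Sigma,\beta)$ satisfying Assumption 2.1 for which $r_n$ converges on $(0,\nu_0]$ to a strictly decreasing function. The matrix $\Sigma$ is diagonal if $q>2$, and block diagonal with blocks of bounded size if $q<2$.*

*Hence, if $w_0\in(0,1/3)$ and $\sigma^2\le\nu_0/c(w_0)$, the limit of $R_\infty(w)$ on $[w_0,1]$ is uniquely maximized at $\varphi^{-1}$ and uniquely minimized at $w_0$.*

In these instances the noise accumulated by retraining is useful. They also show that the advice to give real data at least half of the weight does not extend to general geometries.

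Say that the golden ratio rule *holds* for an instance if $R_\infty(w)\ge R_\infty(\varphi^{-1})-o_P(1)$ for every $w\in(0,1]$. Theorems 3.1–3.3 and (3.3) give the following classification.

**Corollary 3.4.** *Let $1\le q<\infty$. The golden ratio rule holds for all instances satisfying Assumption 2.1 if and only if $q=2$. It holds for all such instances with diagonal $\Sigma$ if and only if $q\le2$.*

## 4 Discussion

For every interpolator, the weight $\varphi^{-1}$ minimizes the long-run noise in the labels. Whether it also minimizes the risk depends on the norm and on the correlations among the features.

Our counterexample for $q>2$ uses unequal variances, and we do not know whether the rule holds for $q>2$ when $\Sigma=I$. We have also not treated $q=\infty$. Penalized estimators such as the Lasso need a different argument, because their fitted values do not reproduce the labels and so successive generations interact nonlinearly.

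# Supplementary Material

## A Proof of Theorem 3.1

### A.1 Notation and tools

Constants $C$ do not depend on $n$ and may change from line to line. We use Gaussian concentration, the Gaussian Poincaré inequality, McDiarmid's inequality and the following three facts.

**(F1)** (Latała, 2005.) An $N\times d$ matrix $\Phi$ with $d\le CN$ and independent centered entries of bounded fourth moment satisfies $\mathbb E\|\Phi\|\le C\sqrt N$.

**(F2)** (Gordon's min–max theorem; Thrampoulidis et al., 2015.) Let $G,g,g'$ have independent standard Gaussian entries. Let $t,a$ range over compact sets and let $\psi$ be continuous. Then for all $x$,
$$\mathbb P\big(\min_t\max_a\{a^\top Gt+\psi(t,a)\}\le x\big)\le2\,\mathbb P\big(\min_t\max_a\{\|t\|a^\top g'-\|a\|g^\top t+\psi(t,a)\}\le x\big).$$
If both sets are convex and $\psi$ is convex–concave, the same holds with $\ge x$ in both events.

**(F3)** For fixed $z\in\mathbb R^N$ and $g'\sim N(0,I_N)$,
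$$\mathbb E\sup_{0\le a\le C}\Big|\|z+ag'\|-\sqrt{\|z\|^2+Na^2}\Big|\le C'.$$
This follows by splitting $g'$ into its components parallel and orthogonal to $z$.

### A.2 The fixed-point equations

Let $f$ be a finite convex function on $\mathbb R^d$ and let $g\sim N(0,I_d)$. Write $h=\operatorname{prox}_f(g)$ and $v=g-h$. The Jacobian $D$ of $h$ exists almost everywhere, is symmetric, and satisfies $0\preceq D\preceq I$. Define the *profile* of $f$ as
$$(\delta,H,A,B,\Gamma)=\mathbb E\big(g^\top h,\ \|h\|^2,\ g^\top Dg,\ g^\top Dh,\ h^\top Dh\big).$$
Stein's identity gives $\delta=\mathbb E\operatorname{Tr}D$. Also put
$$S=A-B=\mathbb E\,g^\top Dv,\qquad Q=B-\Gamma=\mathbb E\,h^\top Dv,\qquad P=S-Q=\mathbb E\,v^\top Dv,$$
$$T=B(\delta-B)+(A-\delta)\Gamma.$$
Expanding gives
$$T=SB-(A-\delta)Q=P\Gamma-Q^2+\delta Q,\qquad \delta S-T=P(\delta-\Gamma)+Q^2. \tag{A.1}$$

**Lemma A.1.** *(a) The profile is continuous under pointwise convergence of finite convex functions.*

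*(b) Let $h_{s,\theta}=\operatorname{prox}_{\theta f}(sg)$. The two expectations below are $C^1$ in $(s,\theta)$. In terms of the profile of $x\mapsto\theta f(sx)/s^2$,*
$$d\,\mathbb Eg^\top h_{s,\theta}=s(A\,d\log s-S\,d\log\theta),\qquad d\,\mathbb E\|h_{s,\theta}\|^2=2s^2(B\,d\log s-Q\,d\log\theta).$$

*(c) The gradient of $g\mapsto f(h)$ is $Dv$. Moreover $P>0$ unless $f$ is constant.*

*Proof.* (a) The proximal maps are 1-Lipschitz and converge locally uniformly. Their Jacobians are bounded and converge weak-$*$. Each entry of the profile is at most linear in $D$, so it converges.

(b) If $h'=\operatorname{prox}_{\theta'f}(y)$, then $h'=\operatorname{prox}_{\theta f}\big(h'+\frac\theta{\theta'}(y-h')\big)$. So the proximal map is locally Lipschitz in $\theta$, with constant $O(1+\|y\|)$. Wherever its Jacobian $D$ exists, $\theta\partial_\theta\operatorname{prox}_{\theta f}(y)=-D(y-\operatorname{prox}_{\theta f}(y))$. Dominated convergence gives the formulas, and (a) gives their continuity.

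(c) The Moreau envelope $f(h)+\|v\|^2/2$ has gradient $v$, so $f(h)$ has gradient $Dv$. If $P=0$, then $Dv=0$ almost everywhere and $f(h)$ is constant. Since $\operatorname{prox}_f$ is onto, $f$ is constant. ∎

**Lemma A.2.** *For large $n$ and every $\nu>0$, the system (3.1) has a unique solution. It satisfies $\nu\le ns^2\le C(\nu+\|\beta\|^2)$ with $C=C(\gamma,M)$. For $\nu$ in a compact subset of $(0,\infty)$, it also satisfies*
$$\theta\,\mathbb EF(h_{s,\theta})\le C,\qquad \theta\le Cp^{q/2-1}.$$
*In terms of the profile of $x\mapsto\theta F(sx)/s^2$, we have $\delta S-T>0$ and*
$$r_n'(\nu)=\frac{T}{\delta S-T}. \tag{A.2}$$

*Proof.* In this proof write $h=h_{s,\theta}$, $v=sg-h$, $b=\beta+\Sigma^{-1/2}h$ and $z=\Sigma^{1/2}v$. Given the second equation in (3.1), the first is equivalent to
$$\mathbb E\|v\|^2=(p-n)s^2-\nu. \tag{A.3}$$
By Lemma A.1, $\theta\partial_\theta\mathbb E\|v\|^2=2s^2P>0$. As $\theta$ goes from $0$ to $\infty$, $\mathbb E\|v\|^2$ goes from $0$ to $ps^2+\|\beta\|_\Sigma^2$. So (A.3) defines a continuous function $\theta(s)$ for $s>s_0=\sqrt{\nu/(p-n)}$. As $s\downarrow s_0$ we have $\mathbb E\|v\|^2\to0$, so $\mathbb E\|h\|^2+\nu>ns^2$ near $s_0$.

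*Existence and bounds.* We claim that (A.3) and $\mathbb E\|h\|^2+\nu\ge ns^2$ together force $ns^2\le C(\nu+\|\beta\|^2)$. Existence then follows from the intermediate value theorem.

The vector $v$ is an odd 1-Lipschitz function of $\Sigma^{1/2}\beta+sg$, so $\|\mathbb Eh\|=\|\mathbb Ev\|\le\|\beta\|_\Sigma$. Also $2\mathbb Ev^\top h=ps^2-\mathbb E\|v\|^2-\mathbb E\|h\|^2\le2\nu$. Therefore
$$\mathbb E\,z^\top b=\mathbb E\,v^\top h+\mathbb E\,v^\top\Sigma^{1/2}\beta\le\nu+\|\beta\|_\Sigma^2. \tag{A.4}$$

For a lower bound, let $x\in\mathbb R^p$ be any $Cs$-Lipschitz function of $g$. Its coordinates have fourth central moments at most $Cs^4$. Hölder's inequality then shows that
$$\mathbb E\|x-\mathbb Ex\|^2\ge ps^2/C\quad\Longrightarrow\quad \mathbb E\|x\|_1\ge\tfrac12\mathbb E\|x-\mathbb Ex\|_1\ge ps/C'. \tag{A.5}$$
Suppose $ns^2$ exceeds a large multiple of $\nu+\|\beta\|^2$. Then (A.5) applies to both $z$ and $b$. Since $z\in\theta\,\partial(\|b\|_q^q/q)$, we have $z_jb_j\ge0$, and the sequences $|z_j|$ and $|b_j|$ are similarly ordered. Chebyshev's sum inequality gives $z^\top b\ge\|z\|_1\|b\|_1/p$. The Poincaré inequality gives $|\operatorname{Cov}(\|z\|_1,\|b\|_1)|\le Cps^2$. Hence $\mathbb Ez^\top b\ge ps^2/C$ for large $n$, and (A.4) proves the claim.

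At a solution, (A.4) gives $\theta\mathbb E\|b\|_q^q=\mathbb Ez^\top b\le C$. The first equation in (3.1) and Cauchy–Schwarz give $\mathbb E\|h-\mathbb Eh\|^2\ge n^2s^2/p$. By (A.5), $\mathbb E\|b\|_1\ge\sqrt p/C$. So $\mathbb E\|b\|_q^q\ge p^{1-q/2}/C$, which bounds $\theta$.

*Uniqueness.* Consider
$$(s,a)\mapsto\mathbb E\min_h\Big\{F(h)+a\Big(\frac{\|h\|^2+\nu}{2s}+\frac{ns}2-g^\top h\Big)\Big\}.$$
This function is strictly convex in $s>0$ and concave in $a>0$. Each solution of (3.1) gives a stationary point $(s,s/\theta)$, which is a saddle point. So $s$ is unique, and (A.3) determines $\theta$.

*Derivative.* At the solution, $\delta=n$ and $\delta-H=\nu/s^2$. Differentiating (3.1) gives
$$(A-\delta)\,d\log s-S\,d\log\theta=0,\qquad(\delta-B)\,d\log s+Q\,d\log\theta=\frac{d\nu}{2s^2}. \tag{A.6}$$
The determinant is $\delta S-T$. It is positive by (A.1), because $P>0$ and $\Gamma\le H<\delta$. The implicit function theorem and $dr_n=2s^2(B\,d\log s-Q\,d\log\theta)$ give (A.2). ∎

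### A.3 Non-Gaussian designs

The next lemma is a variant of a result of Oymak and Tropp (2018). We need asymmetric entries and a deterministic shift, so we give a proof. It follows their idea of replacing only those columns that multiply small coordinates.

**Lemma A.3.** *Let $\Phi$ be $N\times d$, $d\le CN$, with independent entries of mean $0$, variance $1$ and fourth moment at most $C$. Let $\mathcal T$ be a compact subset of the ball of radius $C$ such that*
$$\mathbb E\min_{t\in\mathcal T}\big(\|t\|-g^\top t/\sqrt N\big)\ge a>0.$$
*There is $\eta=\eta(a,C)>0$ such that, for every $K\ge1$, all $N\ge N_0(a,C,K)$ and every $x_0\in\mathbb R^N$,*
$$\mathbb P\Big(\min_{t\in\mathcal T}\|\Phi t-x_0\|\le\sqrt{\eta N},\ \|\Phi\|\le K\sqrt N\Big)\le e^{-\eta^2N}.$$

*Proof.* Let $\eta$ be small and put $\iota=\sqrt\eta/(3K)$. Round the coordinates of each $t\in\mathcal T$ toward zero, to multiples of $\iota/\sqrt d$. This moves $t$ by at most $\iota$ and leaves at most $e^{C_\iota N}$ points.

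For a rounded point, let $J=\{j:|t_j|>N^{-2/5}\}$, so that $|J|\le CN^{4/5}$. Group the points into cells according to $(J,t_J)$. There are $e^{o(N)}$ cells. Fix one and put
$$f(\Phi)=\min_{t\in\text{cell}}\sum_i\ell\big((\Phi t-x_0)_i\big),\qquad \ell(x)=\frac{x^2}{1+x^2}.$$
All estimates below are uniform over cells and over $x_0$.

*Replacement.* Obtain $\Phi'$ by replacing the columns outside $J$ with a Gaussian matrix $G$. Replace the minimum in $f$ by the soft minimum $-k^{-1}\log\sum_t\exp(-k\sum_i\ell)$, at a cost of at most $C_\iota N/k$. Its third derivative in any entry outside the columns $J$ is at most $C_kN^{-6/5}$. Swapping these entries one at a time therefore changes its expectation by at most $C_kN^{4/5}$. Since $k$ is arbitrary, $\mathbb Ef(\Phi)=\mathbb Ef(\Phi')+o(N)$.

*The Gaussian problem.* Put $z=\Phi_Jt_J-x_0$ and $t'=t_{J^c}$. If $f(\Phi')\le4\eta N$, there are a point $t$ in the cell and a set $I$ of rows with $|I^c|\le8\eta N$ such that
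$$\|z_I+G_It'\|^2\le8\eta N. \tag{A.7}$$

For large $L$ we have $\mathbb E\min(z_i^2,L^2)\ge\|t_J\|^2-C/L^2$. When $|x_{0,i}|\le L/2$, this follows from the fourth moment bound. Otherwise $|z_i|\ge L/4$ with probability at least $1/2$. Taking $L=\eta^{-1/4}$, we find that with probability tending to one,
$$\|z_I\|^2\ge\sum_i\min(z_i^2,L^2)-8\eta NL^2\ge N\big(\|t_J\|^2-C\sqrt\eta\big)\quad\text{for all such }I.$$

Condition on such a $z$ and fix $I$. Fact (F2) compares $\min_t\|z_I+G_It'\|$ with
$$\min_t\big\{\big\|z_I+\|t'\|g'\big\|-g_{J^c}^\top t'\big\}.$$
Since $t_J$ is constant on the cell, subtracting $g_J^\top t_J$ does not change the mean of this minimum. By (F3) and the hypothesis, the mean is at least $\sqrt N(a-C\eta^{1/4})-C$. Gaussian concentration then gives, for small $\eta$,
$$\mathbb P\big(\min_t\|z_I+G_It'\|\le a\sqrt N/2\big)\le2e^{-a^2N/C}.$$
For small $\eta$ this survives a union bound over $I$. So (A.7) has probability $o(1)$, and $\mathbb Ef(\Phi)\ge3\eta N$ for large $N$.

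*Conclusion.* Changing one row changes $f$ by at most $1$. McDiarmid's inequality gives $\mathbb P(f(\Phi)\le2\eta N)\le e^{-2\eta^2N}$. Take a union bound over the cells and use $\ell(x)\le x^2$. Undoing the rounding costs at most $K\iota\sqrt N=\sqrt{\eta N}/3$. ∎

We deduce two properties of Kashin type.

**Lemma A.4.** *There is $K_n=K_n(X)\ge1$ with $K_n=O_P(1)$ such that:*

*(a) every $y\in\mathbb R^n$ equals $Xb$ for some $b$ with $\|b\|_\infty\le K_n\|y\|/p$;*

*(b) every $b\in\ker X$ satisfies $\|b\|\le K_n\|b\|_1/\sqrt p$.*

*Consequently $\|\mathcal A_q(y)\|\le3K_n^2\|y\|/\sqrt p$ for all $y$.*

*Proof.* By (F1) it suffices to work on the event $\|Z\|\le K\sqrt n$ for fixed $K$. Let $V=\{b:\|b\|\le1,\ \|b\|_1\le\iota^2\sqrt p\}$. Discarding coordinates of size at most $p^{-1/2}$ shows that each point of $V$ is within $\iota$ of an $\iota^2p$-sparse vector. So $V$ has a $2\iota$-net of size $e^{o_\iota(1)p}$ and Gaussian width $o_\iota(1)\sqrt p$, where $o_\iota(1)\to0$ as $\iota\to0$.

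For (b), take $\iota$ small and apply Lemma A.3 to $Z$ and $\{\Sigma^{1/2}b:b\in V,\ \|b\|=1\}$.

For (a), Lemma A.3 applies to $Z^\top$ and the unit sphere of $\mathbb R^n$, because $\gamma>1$. Put $K'=K\sqrt M$. If a unit vector $a$ satisfies $\|X^\top a\|_1\le K'\iota^2p$, then $X^\top a\in K'\sqrt p\,V$. So $Z^\top a$ lies within $CK\iota\sqrt p$ of one of $e^{o_\iota(1)p}$ deterministic vectors. For small $\iota$, a union bound over these shifts excludes this with probability tending to one. Then (a) follows from the duality
$$\min\{\|b\|_\infty:Xb=y\}=\max\{a^\top y:\|X^\top a\|_1\le1\}.$$

Finally, take $b$ from (a). Then $\|\mathcal A_q(y)\|_1\le p^{1-1/q}\|b\|_q\le K_n\|y\|$. Apply (b) to $\mathcal A_q(y)-b$. ∎

### A.4 The risk of one fit

**Proposition A.5.** *Let $u\in\mathbb R^n$ be independent of $X$, with independent centered entries of variance $\nu$ and bounded fourth moment. Suppose $\nu$ stays in a compact subset of $(0,\infty)$. Then $R(\mathcal A_q(X\beta+u);\beta)-r_n(\nu)\to0$ in probability.*

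*Proof.* The vector $\hat h=\Sigma^{1/2}(\mathcal A_q(X\beta+u)-\beta)$ minimizes $F$ subject to $Zh=u$. At the solution of (3.1), write
$$h_*=h_{s,\theta},\qquad r=r_n(\nu),\qquad \tau^2=ns^2=r+\nu,\qquad F_0=\theta\,\mathbb EF(h_*).$$
By Lemmas A.1(c) and A.2 and the Poincaré inequality, the variables $\|h_*\|^2$, $sg^\top h_*$ and $\theta F(h_*)$ have variance $O(1/n)$. Their means are $r$, $\tau^2$ and $F_0$.

*Step 1: $\theta F(\hat h)\le F_0+o_P(1)$.* Let $\bar h=\mathbb Eh_*$ and
$$\mathcal T=\{h:\ \theta F(h)\le F_0+n^{-1/4},\ \|h\|\le\tau,\ \|h-\bar h\|_\infty\le n^{-0.45}\}.$$
This set is compact and convex. It contains $h_*$ with probability tending to one, since each coordinate of $h_*$ is $s$-Lipschitz in $g$.

Let $J=\{j:|\bar h_j|>n^{-2/5}\}$, so that $|J|\le Cn^{4/5}$. Write $h'=h_{J^c}$ and $z=Z_J\bar h_J-u$. Uniformly on $\mathcal T$, we have $\|h'\|_\infty\le2n^{-2/5}$ and $\|(h-\bar h)_J\|=o(1)$. We show that
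$$\mathbb E\min_{h\in\mathcal T}\|z+Z_{J^c}h'\|^2=o(n). \tag{A.8}$$

First let $Z_{J^c}$ be Gaussian. The convex case of (F2), with $\|a\|\le1$, compares the minimum norm with
$$\min_{h\in\mathcal T}\big(\big\|z+\|h'\|g'\big\|-g_{J^c}^\top h'\big)_+.$$
We have $\|z\|^2/n=\|\bar h_J\|^2+\nu+o_P(1)$ and $\|g_J\|=o_P(\sqrt n)$. So at $h=h_*$, both terms equal $\sqrt n(\tau+o_P(1))$ by (F3). Hence the minimum norm is $o_P(\sqrt n)$. Its fourth moment is $O(n^2)$, and (A.8) follows in the Gaussian case.

For general entries we use Lindeberg's method, in the manner of Montanari and Saeed (2022) and Han and Shen (2023). Take an $\iota$-net of $\mathcal T$ of size $e^{C_\iota n}$. Let $f$ be the soft minimum, with parameter $k$, of $\sum_ie_i^2$ over the net, where $e=z+Z_{J^c}h'$. In the Gaussian case, $\mathbb Ef\le C\iota^2n+o(n)$.

Regard $f$ as a function of one entry $x=Z_{ij}$ with $j\notin J$. For $l=2,3$,
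$$|f^{(l)}(x)|\le C_kn^{-2l/5}\big(1+\langle|e_i|^l\rangle\big),$$
where the bracket is the Gibbs average. Let $\langle\cdot\rangle_{-i}$ be the Gibbs average with row $i$ omitted. The omitted factor $e^{-ke_i^2}$ decreases in $|e_i|$, so $\langle|e_i|^l\rangle\le\langle|e_i|^l\rangle_{-i}$.

Let $\Xi$ be the value of $1+\langle|e_i|^3\rangle_{-i}$ at $x=0$. It is independent of $Z_{ij}$. Also $\mathbb E\Xi\le C$, because the Gibbs weights in $\langle\cdot\rangle_{-i}$ are independent of row $i$. Use the bound with $l=3$ when $|x|\le n^{2/5}$, and with $l=2$ otherwise. The remainder in the second-order Taylor expansion of $f$ at $0$ is then at most
$$C_k\,\Xi\,\big(|x|^3n^{-6/5}+x^4n^{-8/5}\big).$$
Swapping all entries thus costs $O(n^{4/5})$. The left side of (A.8) is at most $C\iota^2n+C_\iota n/k+o(n)$. Letting $k\to\infty$ and then $\iota\to0$ proves (A.8).

By (A.8) and (F1), some $h\in\mathcal T$ has $\|Zh-u\|=o_P(\sqrt n)$. Lemma A.4(a) removes this residual by adding to $\beta+\Sigma^{-1/2}h$ a vector $b$ with $\|b\|_\infty=o_P(n^{-1/2})$. Lemma A.2 gives $\theta^{1/q}\|b\|_q=o_P(1)$ and $F_0\le C$. The triangle inequality in $\ell_q$ completes Step 1.

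*Step 2: $\|\hat h\|^2=r+o_P(1)$.* Fix $\iota,L>0$. By the equality case of Cauchy–Schwarz in $\mathbb R^2$ and compactness, there is $a>0$, independent of $n$, such that
$$\tau\sqrt{\|h\|^2+\nu}-\sqrt r\,\|h\|-\nu\ge3a\quad\text{whenever }\|h\|\le L\text{ and }\big|\|h\|^2-r\big|\ge\iota.$$
Let $\mathcal T'$ consist of the points $(h,\sqrt\nu)$ for which $h$ satisfies these two conditions and $\theta F(h)\le F_0+a$. Since $sg-h_*\in\theta\,\partial F(h_*)$, on $\mathcal T'$ we have
$$sg^\top h\le\theta F(h)-\theta F(h_*)+h_*^\top h+sg^\top h_*-\|h_*\|^2\le a+\sqrt r\,\|h\|+\nu+o(1).$$
The error is uniform in $h$ and tends to zero in $L^1$. As $s=\tau/\sqrt n$, the set $\mathcal T'$, if nonempty, satisfies the hypothesis of Lemma A.3 with margin $a/\tau$ for large $n$.

Apply that lemma to $\Phi=[Z,\,-u/\sqrt\nu]$ and use (F1). With probability tending to one, $\ker\Phi$ misses $\mathcal T'$. But $(\hat h,\sqrt\nu)\in\ker\Phi$, and $\|\hat h\|=O_P(1)$ by Lemma A.4. Together with Step 1, this proves Step 2.

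*Step 3: conditional expectations.* On the event $\{K_n\le K,\ \|X\|\le K\sqrt n\}$, which depends only on $X$, Lemma A.4 gives $\mathbb E[\|\hat h\|^4\mid X]\le C_K$. So the convergence in Step 2 holds in $L^1$ on this event. Taking $K$ large finishes the proof. ∎

### Proof of Theorem 3.1

We may assume that $X$ has rank $n$. Each iterate interpolates its labels, so induction gives $\hat\beta_t=\mathcal A_q(X\beta+u_t)$, where
$$u_0=\varepsilon_0,\qquad u_t=w_t\varepsilon_t+(1-w_t)(u_{t-1}+\tilde\varepsilon_t).$$
The entries of $u_t$ are i.i.d. and independent of $X$. They have variance $\sigma^2c_t$ and fourth moment at most $Cc_t^2$. Since $c_t\ge1/2$, Proposition A.5 gives the second claim.

For constant $w>0$, $u_t$ converges in law, with bounded fourth moments, to a vector $u_\infty$ whose entries are i.i.d. with variance $\sigma^2c(w)$. The map $\mathcal A_q$ is homogeneous and continuous. Continuity follows from strict convexity when $q>1$. When $q=1$, it follows because the solution set of a linear program is Lipschitz in the right-hand side. Hence $R_\infty(w)$ exists and equals $R(\mathcal A_q(X\beta+u_\infty);\beta)$. Proposition A.5 applies again. ∎

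## B Proof of Theorem 3.2

### B.1 Reduction to a scalar problem

For diagonal $\Sigma$, there are $\theta_j>0$ and $\mu_j\in\mathbb R$ such that
$$\theta F(sx)/s^2=\sum_j\theta_j|\mu_j+x_j|^q/q.$$
Let $(\mu,\vartheta)$ be a uniformly chosen pair $(\mu_j,\theta_j)$, and let $g\sim N(0,1)$ be independent of it. Put
$$y=\mu+g,\qquad \eta=\operatorname{prox}_{\vartheta|\cdot|^q/q}(y),\qquad v=y-\eta,\qquad h=\eta-\mu,\qquad D=\eta'.$$
Primes denote derivatives in $y$.

We divide the profile by $p$, which does not affect (A.2). Its entries become expectations of these scalar variables, and
$$\delta=\mathbb ED=\frac np,\qquad \bar\nu:=\delta-H=\mathbb E\,vh=\frac{\delta\nu}{\nu+r_n(\nu)}\in(0,\delta].$$
Write
$$\rho=q-1,\qquad \lambda=2-q,\qquad x=1-D,\qquad \kappa=1-\lambda D.$$
Differentiating $v=\vartheta\operatorname{sgn}(\eta)|\eta|^\rho$ gives the following identity, which also holds for soft thresholding ($q=1$):
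$$x\eta=\rho Dv,\qquad\text{equivalently}\qquad \eta=D\xi,\quad \xi:=y-\lambda v. \tag{B.1}$$
Define $\zeta=\eta-D\mu=D(g-\lambda v)$ and
$$U=\mathbb E\,h\zeta=B-\lambda Q,\qquad N=\mathbb E\,\mu gD,\qquad K=\mathbb E\,gD\eta,\qquad W=\mathbb E\,\mu xv,\qquad J=-\lambda Q.$$
From (B.1) we obtain $\delta=\mathbb Eg\eta=N+A-\lambda S$ and $\bar\nu=Q+\rho P-W$. Also $B=K-N$. Combining these with (A.1) and $S=P+Q$ gives
$$T=SU+NQ,\qquad J=U+N-K,\qquad \rho S=\bar\nu+W+J. \tag{B.2}$$
The term $NQ$ can be negative, and the next subsection controls it.

### B.2 The key inequality

Here $1<q<2$. Condition on $(\mu,\vartheta,|y|)$. The conditional mean of $\mu\operatorname{sgn}y$ is $m=\mu\tanh(\mu|y|)\ge0$. The functions $\eta,v,\xi$ are odd and $D$ is even. So in any expectation involving only these functions and $\mu$, we may take $y>0$, replace first powers of $\mu$ by $m$, and leave $\mu^2$ unchanged. We use this convention below.

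Put $\Delta=\mu^2-m/y$ and $\langle f\rangle=\mathbb E[f\,m/y]$. We have
$$\Delta\ge\frac{m^2}3,\qquad \Delta\ge\Big(m-\frac2{3y}\Big)_+^2. \tag{B.3}$$
The first inequality says that $3(t-\tanh t)\ge t\tanh^2t$ for $t\ge0$. The difference of the two sides has derivative $2\tanh t\,(\tanh t-t\operatorname{sech}^2t)\ge0$. The second follows from the first when $my\le3/2$, and from $\Delta\ge m^2-m/y$ when $my\ge3/2$.

Given $\mu$, the density $\pi$ of $|y|$ is proportional to $e^{-y^2/2}\cosh(\mu y)$. Direct differentiation gives $(\pi m/y)'=\pi(\Delta/y-m)$. Hence
$$\langle G'\rangle=\mathbb E\big[G\,(m-\Delta/y)\big] \tag{B.4}$$
for absolutely continuous $G$ of polynomial growth with $G(0)=0$.

From (B.1) and $D=(1+\rho\vartheta\eta^{-\lambda})^{-1}$ we get $\xi=\rho y/\kappa$ and $\eta D'=\lambda D^2x$. Define
$$d_1=D^2(1+\lambda x),\qquad d_2=Dx(1+\kappa),\qquad L=\langle Dx\kappa\rangle.$$
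Stein's identity gives
$$\rho N=\rho\,\mathbb E\,mD'=\lambda L,\qquad K=\mathbb E(D\eta)'=\mathbb E\,d_1,\qquad \rho S=\mathbb E(x\eta)'=\mathbb E\,Dx\kappa\in(0,\delta]. \tag{B.5}$$

Since $h=\zeta-x\mu$, we have $U=\mathbb E\zeta^2+\mathbb E[x(D\mu^2-\eta m)]$. Apply (B.4) with $G=x\eta$, and use $D-\eta/y=\lambda Dx/\kappa$. This gives
$$U=\mathbb E\zeta^2+\mathbb E\Big[\frac{\lambda Dx^2}{\kappa}\Delta\Big]+\langle\lambda D^2x\rangle\ \ge\ \mathbb E\zeta^2. \tag{B.6}$$

**Lemma B.1.** *For $\alpha\in(0,1)$, put $a=\alpha/(\lambda+\rho\alpha)$ and $b=a/(1-\alpha)$. Then*
$$U+a\rho K+\alpha b\rho W\ge2\alpha L.$$

*Proof.* Let $d_*=\min(d_1/b,\,d_2)$. It suffices to prove
$$2L-b\rho W\le\langle d_*\rangle\qquad\text{and}\qquad U+a\rho K\ge\alpha\langle d_*\rangle.$$

*Step 1: the first inequality.* Put $z=D/(bx)$. Let $\chi(z)=2z-z^2$ for $z\le1$ and $\chi(z)=1$ for $z\ge1$. Take $G=xv\chi(z)$. Since $0\le\chi\le1$ and $\Delta\ge0$, (B.4) gives $\langle G'\rangle\le\mathbb E\,xvm=W$.

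Using $\rho vD'=\lambda Dx^2$ and $z'/z=D'/(Dx)$, we find
$$\rho G'=x^2\Big[(\kappa-\lambda)\chi+\lambda z\frac{d\chi}{dz}\Big].$$
Therefore
$$2Dx\kappa-b\rho G'=bx^2\cdot\begin{cases}(\kappa+\lambda)z^2,&z\le1,\\(2z-1)\kappa+\lambda,&z\ge1.\end{cases}$$
In both cases the last factor is at most $(\kappa+\lambda)z^2$ and at most $(1+\kappa)z$. Since $\kappa+\lambda=1+\lambda x$, the whole expression is at most $d_*$.

*Step 2: a pointwise lower bound.* The conditional mean of $\zeta^2$ is $D^2E$, where $E=\xi^2-2\xi m+\mu^2\ge0$. By (B.3),
$$E+2\Delta\ge\frac my,\qquad E+\frac{4\xi}{3y}\ge\frac my.$$
So for any $a_1,a_2\ge0$,
$$E+2a_1\Delta+\frac{4a_2\xi}{3y}\ge\min(1,a_1+a_2)\,\frac my.$$
Take $a_1=\lambda x^2/(2\kappa D)$ and $a_2=\frac34a\kappa(1+\lambda x)$, and multiply by $D^2$. Together with (B.5) and (B.6), this yields
$$U+a\rho K\ge\Big\langle\min\Big(d_1,\ \tfrac34a\kappa\,d_1+\lambda\psi\,d_2\Big)\Big\rangle,\qquad \psi=\frac{x+2\kappa D}{2\kappa(1+\kappa)}.$$
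Now $d_1\ge bd_*\ge\alpha d_*$ and $d_2\ge d_*$. So it remains to show that
$$\tfrac34\kappa ab+\lambda\psi\ge\alpha. \tag{B.7}$$

*Step 3: proof of (B.7).* Suppose first that $\kappa\le1/2$. Then $\lambda\psi\ge k:=(1-\kappa)/(1+\kappa)$ and $ab\ge\alpha^2/(1-\alpha)$. The left side of (B.7), divided by $\alpha$, is at least
$$\frac{3\kappa}4\,\frac\alpha{1-\alpha}+k+k\,\frac{1-\alpha}\alpha\ \ge\ k+\sqrt{3\kappa k}\ \ge\ 1.$$
The last inequality is equivalent to $3(1-\kappa^2)\ge4\kappa$, which holds for $\kappa\le1/2$.

Now suppose that $\kappa\ge1/2$, so that $\psi\ge1/(4\kappa)$. Put $u=\lambda(1-\alpha)/\alpha$. Then $1/(ab)=(1+u)^2(1-\alpha)$, and
$$\frac{\alpha-\lambda/(4\kappa)}{ab}=(1+u)^2\,\alpha\Big(1-\alpha-\frac u{4\kappa}\Big)\le\frac14(1+u)^2\Big(1-\frac u{4\kappa}\Big)_+^2\le\frac14\Big(\frac{(1+4\kappa)^2}{16\kappa}\Big)^2.$$
The convex function $(1+4\kappa)^2/(16\kappa)$ lies below the concave function $\sqrt{3\kappa}$ at $\kappa=1/2$ and at $\kappa=1$, hence on all of $[1/2,1]$. So the last display is at most $3\kappa/4$, which gives (B.7). ∎

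### B.3 Completion of the proof

We claim that for every $q\in[1,2]$,
$$S>0,\qquad U\ge\mathbb E\zeta^2,\qquad T\ge SU\,\bar\nu/\delta. \tag{B.8}$$

*Case $q=2$.* Here $D$ does not depend on $y$. So $N=0$, $S=\mathbb EDx>0$ and $U=\mathbb ED^2=\mathbb E\zeta^2$. By (B.2), $T=SU$.

*Case $q=1$.* Here $D=\mathbf 1\{|y|>\vartheta\}$, so $U=\mathbb EDh^2=\mathbb E\zeta^2$. With $\phi$ the standard normal density,
$$N=\mathbb E\,\mu\big[\phi(\vartheta-\mu)-\phi(\vartheta+\mu)\big]\ge0.$$
Conditioning on $|y|$ gives $W\ge0$. Hence $Q=\bar\nu+W>0$, $S=P+Q>0$ and $T\ge SU$.

*Case $1<q<2$.* The first two claims follow from (B.5) and (B.6). If $Q\ge0$, then $T\ge SU$ because $N\ge0$.

Suppose instead that $Q<0$, so that $J>0$. Then $W>0$, since $W=0$ would force $\mu\equiv0$ and $Q=\mathbb EDv\eta>0$. Apply Lemma B.1 with $\alpha=J/(J+W)$. By (B.2) and (B.5),
$$\alpha b\rho W=a\rho J=a(\rho U+\lambda L-\rho K).$$
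The lemma therefore reads
$$(1+a\rho)U\ge(2\alpha-a\lambda)L=(1+a\rho)\alpha L,$$
so $U\ge\alpha L$. Finally, $\rho NQ=-LJ$, and (B.2) gives
$$\rho T=U\bar\nu+(W+J)(U-\alpha L)\ge U\bar\nu.$$
Since $\rho S\le\delta$, this proves (B.8).

It remains to bound $\mathbb E\zeta^2$ from below. We have $\zeta=D(\xi-\mu)$ and $\xi'=1-\lambda x\ge D$. The conditional density of $y$ is at most $1/2$. Changing variables from $y$ to $\xi$ gives $\mathbb E[D\,\mathbf 1\{|\xi-\mu|\le t\}]\le t$. Hence
$$\mathbb E|\zeta|\ge\int_0^\delta(\delta-t)\,dt=\frac{\delta^2}2,\qquad\text{so}\qquad U\ge\frac{\delta^4}4.$$
By (A.2) and (B.8),
$$r_n'(\nu)\ge\frac T{\delta S}\ge\frac{\delta^3}4\cdot\frac{\bar\nu}\delta,$$
which is (3.4). By Lemma A.2, the right side is bounded below uniformly over $\nu\ge\sigma^2/\varphi$. Integrate from $\sigma^2/\varphi$ to $\sigma^2c(w)$, and apply (3.2) and Theorem 3.1. ∎

## C Proof of Theorem 3.3

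Call a function on $\mathbb R^d$ a *block* if it has the form $f(x)=\|b+Lx\|_q^q/q$ with $L$ invertible. Profiles are invariant under rotations of $x$. By polar decomposition, each block therefore has the same profile as one with $L$ positive definite.

Let $\mathcal K$ be the set of finite positive combinations of profiles of blocks. When $q>2$, we allow only blocks with $d=1$. We first find a point of the closure $\overline{\mathcal K}$ with
$$H=\delta,\qquad T<0, \tag{C.1}$$
and then turn it into a regression problem.

### C.1 Limiting profiles

As $l\to\infty$, the function $(|l+l^{1-q}ax|^q-l^q)/q$ converges pointwise to $ax$, whose profile is $(1,1+a^2,1,1,1+a^2)$. By Lemma A.1(a), $\overline{\mathcal K}$ contains
$$\mathbf e_1=(1,1,1,1,1),\qquad \mathbf e_2=(0,1,0,0,1).$$

Let $\eta_\vartheta=\operatorname{prox}_{\vartheta|\cdot|^q/q}$. When $q<2$, we also use the block on $\mathbb R^{d+1}$ given by
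$$\frac\vartheta q\sum_{j=1}^d|x_j-c|^q+\frac1q\Big|l+l^{1-q}\Big(x_0-(\mu+c)\sum_{j=1}^dx_j\Big)\Big|^q.$$
Subtract $l^q/q$ and let $l\to\infty$. Then divide the profile by $d$ and let $d\to\infty$. This shows that $\overline{\mathcal K}$ contains the profile of $\vartheta|x-c|^q/q-(\mu+c)x$ for all $c$, $\mu$ and $\vartheta>0$. Its proximal map is
$$h(g)=c+\eta_\vartheta(g+\mu). \tag{C.2}$$

For a scalar proximal map, Stein's identity gives
$$A=\mathbb E(g^3-2g)h,\qquad B=\tfrac12\mathbb E(g^2-1)h^2.$$
If $q>1$, put $k=1/(q-1)$ and $a=\vartheta^{-k}$. As $\vartheta\to\infty$, we have $\eta_\vartheta(y)/a\to\operatorname{sgn}(y)|y|^k$, with $|\eta_\vartheta(y)|/a\le|y|^k$. The estimates below follow by dominated convergence.

**Case $q>2$.** Take $h=\eta_\vartheta(g)$. Then $\delta\sim a\,\mathbb E|g|^{k+1}$ and $A/\delta\to k<1$, while $H$, $B$ and $\Gamma$ are $O(a^2)$. Add $(\delta-H)\mathbf e_2$. The resulting point has $H=\delta$ and
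$$T=-(1-k+o(1))\,\delta^2<0.$$

**Case $1<q<2$.** Use (C.2) with $\mu=1$, and write $\eta=\eta_\vartheta(g+1)$. Then $\delta\asymp a$ and $A=O(a)$. Since $k>1$,
$$a^{-1}\,\mathbb E(g^2-1)\eta\ \to\ k\,\mathbb E\,g|g+1|^{k-1}>0.$$
Choose $c=-\mathbb E\eta-\sqrt{\delta-\operatorname{Var}\eta}$. Then $H=\delta$ and $-c\asymp\sqrt a$. We have $B=c\,\mathbb E(g^2-1)\eta+O(a^2)$, so $-B\asymp a^{3/2}$. Also $\Gamma\le2c^2\delta+2\mathbb E\eta^2=O(a^2)$. Hence $T=B\delta+O(a^3)<0$ for large $\vartheta$.

**Case $q=1$.** Use (C.2) with $\mu=\vartheta+1$ and $c=-1+\iota$, and let $\vartheta\to\infty$. The limit is $h=\iota+\max(g,-1)$, for which $S=-\iota\,\phi(1)$. At $\iota=0$,
$$H-\delta=\mathbb P(g<-1)-\phi(1)<0.$$
Fix a small $\iota>0$, so that $S<0$ and $H<\delta$. Adding $(\delta-H)\mathbf e_2$ makes $H=\delta$ and leaves $S$ unchanged. Adding $l\mathbf e_1$ then preserves $H=\delta$ and changes $T$ to $T+lS$, which is negative for large $l$.

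### C.2 The regression problem

The cone $\mathcal K$ contains a point with $H<\delta$, namely the profile of $|x|^q/q$. It also contains a point with $H>\delta$, because $\mathbf e_2\in\overline{\mathcal K}$. Approximate the point found in Section C.1 by a point of $\mathcal K$, and add a small multiple of one of these two points to restore $H=\delta$. This gives a point of $\mathcal K$ itself that satisfies (C.1).

Scale this point so that $\delta=1$. Write it as a combination, with weights $\pi_i>0$, of the profiles of blocks
$$f_i(x)=\|\beta_i+\Sigma_i^{-1/2}x\|_q^q/q\quad\text{on }\mathbb R^{d_i}.$$
No block is affine, so each has $\mathbb E\operatorname{Tr}D<d_i$. Hence $\gamma:=\sum_i\pi_id_i>1$.

Let $\Sigma$ be block diagonal with $\lfloor n\pi_i\rfloor$ copies of $\Sigma_i$, and let $\beta$ equal $\beta_i/\sqrt n$ on each copy. Then Assumption 2.1 holds for a suitable $M$. Put
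$$\pi_{i,n}=\lfloor n\pi_i\rfloor/n,\qquad s=\tau/\sqrt n,\qquad \theta=\vartheta n^{q/2-1},\qquad h_i=\operatorname{prox}_{\vartheta f_i}(\tau g).$$
The system (3.1) becomes
$$\sum_i\pi_{i,n}\,\mathbb E\,g^\top h_i=\tau,\qquad \sum_i\pi_{i,n}\,\mathbb E\|h_i\|^2+\nu=\tau^2.$$

With weights $\pi_i$ and $\nu=0$, this system is solved by $\tau=\vartheta=1$. Its linearization there is (A.6), with determinant $\delta S-T$. Cauchy–Schwarz gives $P\Gamma\ge Q^2$, so (A.1) and $T<0$ force $Q<0$. Since $\Gamma\le H=\delta$, (A.1) also gives $\delta S-T\ge Q^2>0$.

The implicit function theorem now yields a solution that is $C^1$ in the weights and in $\nu$ near $0$. For $\nu>0$ and large $n$, it is the unique solution of Lemma A.2. Hence $r_n(\nu)\to r(\nu)$ for small $\nu>0$, where $r$ is $C^1$ and
$$r'(0)=\frac T{\delta S-T}<0.$$
So $r$ is strictly decreasing on some interval $(0,\nu_0]$.

Finally, $c(w)$ decreases strictly on $(0,\varphi^{-1}]$, increases strictly on $[\varphi^{-1},1]$, and satisfies $c(1/3)=c(1)=1$. On $[w_0,1]$ it is therefore uniquely minimized at $\varphi^{-1}$ and uniquely maximized at $w_0$. Theorem 3.1 completes the proof. ∎
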